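# Polylogarithmic iteration bounds at fixed tolerance for model predictive control of pairwise coupled first-order networks with arbitrary gains

Claude

*Autonomous unpublished manuscript*

Abstract— **Iteration bounds for gradient methods in model predictive control (MPC) generally depend on the conditioning of the data or grow polynomially with the problem size. We remove both effects for networks of first-order subsystems that are coupled in pairs, either through shared actuators or through constraints. The graph, the gains and the horizon are arbitrary, and the subsystems may be unstable and time-varying. For m signals with symmetric bounds and an initial state in the feasible set scaled by β < 1, a preconditioned gradient method finds a feasible trajectory in O(log⁵m/((1−β)²ε²)) iterations. Its cost exceeds the optimum by at most ε times an upper bound on the cost of all feasible trajectories. Asymmetric bounds add a factor equal to the square of their asymmetry. Each iteration solves polylogarithmically many unconstrained linear-quadratic problems, and so does the randomized construction of the preconditioner. Earlier reductions to such problems need about m^{1/3} of them. For shared actuators and diagonal cost, the online flop count is nearly linear in m. The results are asymptotic and assume exact arithmetic.**

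## I. Introduction

A real-time implementation of model predictive control (MPC) needs an iteration bound that is known in advance. Such bounds for fast gradient methods are given in [17], [15], [6]. Giselsson [6] uses the fact that only the initial state changes online, and selects offline the preconditioners that minimize his bound. The minimized bound still depends on the plant, on the cost and on constants obtained from mixed integer programs. This raises the question of how much of that dependence preconditioning can remove, in particular for large networks. Good scaling has been observed in simulations [21]. A general guarantee is unlikely, since linear programming remains P-complete when the constraints are fixed in advance [12].

Bounds that are insensitive to conditioning are known, but they grow with the number $m$ of constrained signals. Interior point methods solve about $\sqrt m$ weighted least squares problems. At fixed tolerance, about $m^{1/3}$ suffice [3], [2]. The running time in [5] is nearly linear in the horizon, but its dependence on the state dimension is superlinear.

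For networks that conserve flow, nearly linear time at fixed tolerance follows from [20], [13], [16]. These works precondition in the maximum norm, using the cuts and trees of the graph. Leaking buffers, unstable subsystems and actuators with conversion factors do not conserve flow. Flow problems with such gains are solved to high accuracy in [4], [11], in time about $m^{3/2}$ on sparse graphs.

In this paper, we precondition in the maximum norm using weighted least squares solves only. The analysis is governed by one number, the localization constant $\Lambda$ of the dynamics. There are two main results.

1) For any linear equality constraints, a preconditioner with maximum norm $O(\Lambda)$ can be built, with high probability, and applied using a number of solves that is polynomial in $\Lambda$ and $\log m$ (Theorem 4).

2) For pairwise coupled first-order networks, $\Lambda=O(\log^2 m)$ whatever the graph and the gains (Theorem 2).

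Together they reduce the number of solves from $m^{1/3}$ to a power of $\log m$ for these networks, at fixed tolerance and fixed feasibility margin. The same reduction holds for maximum norm regression with two nonzeros per row. To our knowledge, both statements are new.

The closest earlier works are [19] and [7]. Schild, Rao and Srivastava [19] bound $\Lambda$ for graphs without gains, and we use their theorem. Goranci et al. [7] combine it with multiplicative weights and sketching to obtain a preconditioner that averages about $\sqrt m$ least squares solutions. We add a truncation and repair step and a continuation in the bounds, which bring this number down to a polylogarithm. The online algorithm follows [13], [20] and uses the Slater vector of [6].

Compared with [6], our bound has a worse dependence on the tolerance and on the margin. The tolerance is relative to the range of the cost, not to the optimal value. Further, the preconditioner is not restricted to communication between neighbors.

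## II. Problem setup and preliminaries

We consider the plant
$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_0=\bar x,\qquad t=0,\dots,N-1,$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^{n_u}$. The constrained signals $z_t$ are linear functions of $(x_t,u_t)$ for $t<N$ and of $x_N$ for $t=N$. They are stacked in $z\in\mathbb R^m$, $m\ge2$, and we assume that $z$ determines the states and inputs.

The trajectories $z$ that start at $\bar x$ form an affine space $\mathcal S(\bar x)$, which is parallel to the subspace $\mathcal S:=\mathcal S(0)$. The MPC problem is
$$V_N(\bar x):=\min\left\{J(z)=\tfrac12z^THz \;\middle|\; z\in\mathcal S(\bar x),\ -\underline d\le z\le\overline d\right\},\tag{1}$$
where $H\succeq0$ and $\underline d,\overline d>0$. A minimizer is denoted by $z^*(\bar x)$ and the set of feasible initial states by $\mathbb X_N$. As in [6], we certify the algorithm on $\beta\mathbb X_N$ with $\beta\in(0,1)$.

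Each signal is scaled so that $\max(\underline d_i,\overline d_i)=1$. We define
$$d_{\min}:=\min_i\min(\underline d_i,\overline d_i),\qquad \gamma:=(1-\beta)d_{\min}.$$
Thus $1/d_{\min}$ measures the asymmetry of the bounds, and $d_{\min}=1$ if they are symmetric.

We let $\bar J>0$ be a known upper bound on $J$ over all trajectories, from any initial state, that satisfy the constraints. For diagonal $H$ one may take $\bar J=\frac12\operatorname{tr}H$. For $\epsilon\in(0,1]$, an *$\epsilon$-solution* is a feasible point of (1) with $J(z)\le V_N(\bar x)+\epsilon\bar J$.

Definition 1: Problem (1) is a *pairwise network* if one of the following holds.

(a) *Shared actuators.* The constrained signals are the states and the inputs. Every column of $A_t$ has at most one nonzero entry, and every column of $B_t$ has at most two.

(b) *Coupled constraints.* The matrices $A_t$ and $B_t$ are diagonal, and $B_t$ is invertible. Every constrained signal is an input or a linear combination of at most two states.

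Type (a) covers storage networks with leakage, growth, conversion factors and transport delays. Type (b) covers, for instance, spacing constraints between first-order agents. The signs and sizes of the nonzero entries are arbitrary.

Definition 2: A *preconditioner* is a matrix $R\in\mathbb R^{m\times m}$ such that $Rz=0$ for all $z\in\mathcal S$ and $z-Rz\in\mathcal S$ for all $z\in\mathbb R^m$.

The vector $z^\circ:=Rz$ is the same for all $z\in\mathcal S(\bar x)$, and the dynamics are equivalent to the preconditioned equality constraint $Rz=z^\circ$. Averages of preconditioners are preconditioners, and any two preconditioners satisfy
$$RR'=R.\tag{2}$$

For a weight vector $w>0$ and $W=\operatorname{diag}(w)$, a preconditioner is given by
$$P_wz:=\arg\min\{\zeta^TW\zeta\mid \zeta-z\in\mathcal S\}.$$
Evaluating $P_wz$ is an unconstrained linear-quadratic tracking problem, which we call a *solve*. Since $P_w^T=WP_wW^{-1}$, a product with $P_w^T$ is also one solve. The matrix $\Pi_w:=W^{1/2}P_wW^{-1/2}$ is the orthogonal projector onto $(W^{1/2}\mathcal S)^\perp$.

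Definition 3: The *localization constant* of a subspace $\mathcal S$ is
$$\Lambda(\mathcal S):=\sup_{w>0}\big\|\,|\Pi_w|\,\big\|,$$
where the absolute value is taken entrywise.

This constant is unchanged by positive diagonal scalings of $\mathcal S$, and it is at most $\sqrt m$. It is related to the row sums of $|P_w|$ through
$$|P_w|\mathbf 1=W^{-1/2}|\Pi_w|\sqrt w.\tag{3}$$

We write the constraints as $g_j(z)\le0$, $j=1,\dots,2m$, where each $g_j(z)$ is $z_i-\overline d_i$ or $-z_i-\underline d_i$. With $\tau=\epsilon\gamma/2$ and $\eta=\epsilon\gamma/(8\ln(2m+1))$, we define
$$F(z):=\frac{J(z)}{\bar J}+\frac{2\eta}{\gamma}\ln\Big(1+\sum_{j=1}^{2m}e^{(g_j(z)+\tau)/\eta}\Big).$$
The following algorithm is the conditional gradient method applied to $F(z^\circ+(I-R)\xi)$ on the cube $\|\xi\|_\infty\le1$.

Algorithm 1: **Preconditioned conditional gradient algorithm**

Initialize $\xi^0=0$ and $z^\circ=Rz$ for some $z\in\mathcal S(\bar x)$.
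For $k\ge0$
$$z^k=z^\circ+(I-R)\xi^k$$
$$\xi^{k+1}=\frac{k}{k+2}\,\xi^k-\frac{2}{k+2}\operatorname{sign}\big((I-R)^T\nabla F(z^k)\big)$$

We use the following known results.

Proposition 1 ([10]): Let $f$ be convex and twice continuously differentiable on a compact convex set. Suppose that $(\xi-\xi')^T\nabla^2f(\xi'')(\xi-\xi')\le C_f$ for all $\xi,\xi',\xi''$ in the set. Then the conditional gradient method with step sizes $2/(k+2)$ satisfies $f(\xi^k)-\min f\le2C_f/(k+2)$ for $k\ge1$.

Proposition 2 ([19]): There is a nondecreasing function $\lambda(r)=O(\log^2r)$ with the following property. Consider a graph on $r$ vertices with arbitrary weights $c_e>0$, and the matrix with one row $\sqrt{c_e}(\mathbf e_u-\mathbf e_v)^T$ for each edge $e=\{u,v\}$. The orthogonal projector $\Pi$ onto its range satisfies $\||\Pi|\|\le\lambda(r)$.

Parallel edges are allowed. Splitting an edge into parallel copies replaces $|\Pi|$ by $U|\Pi|U^T$ for an isometry $U$.

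### A. Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and the maximum norm and its induced norm by $\|\cdot\|_\infty$. We write $\|M\|_{\rm a}:=\||M|\|$. This norm is submultiplicative, is bounded by the Frobenius norm, and does not increase when rows or columns are deleted. Inequalities, maxima, products and powers of vectors are entrywise. The vector of ones is $\mathbf 1$ and the unit vectors are $\mathbf e_i$.

## III. Localization bounds

In this section, we bound $\Lambda(\mathcal S)$ without using the numerical values of the data. The first bound holds for all plants. It uses the standard dyadic splitting of a matrix whose off-diagonal blocks have low rank.

Theorem 1: For every plant,
$$\Lambda(\mathcal S)\le1+\sqrt{n+n_u}+\sqrt n\,\lceil\log_2(N+1)\rceil.$$

Proof. Fix $w$ and absorb $W^{1/2}$ into the signals. Then $Q:=I-\Pi_w$ is the orthogonal projector onto $\mathcal S$.

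For $1\le t\le N$, the trajectories in $\mathcal S$ with $x_t=0$ form a subspace of codimension at most $n$. This subspace is the direct sum of a part supported before time $t$ and a part supported from time $t$ on. With respect to this split, $Q$ is therefore a block diagonal matrix plus an orthogonal projector of rank at most $n$. Its off-diagonal block has Frobenius norm at most $\sqrt n$.

Now bisect the $N+1$ stages recursively. Every pair of distinct stages is separated at exactly one of $\lceil\log_2(N+1)\rceil$ levels. The entries of $Q$ that belong to one level form a block diagonal matrix with blocks
$$\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\qquad\|Y\|_{\rm a}\le\sqrt n.$$
Each level thus contributes at most $\sqrt n$ to $\|Q\|_{\rm a}$.

The remaining diagonal blocks, one for each stage, have rank at most $n+n_u$ and norm at most one. They contribute at most $\sqrt{n+n_u}$. Finally, $\|\Pi_w\|_{\rm a}\le1+\|Q\|_{\rm a}$. □

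Remark 1: For general plants, no preconditioner avoids the factor $\sqrt n$. Let $x_1=Uu_0$, where $U$ is orthogonal with entries $\pm n^{-1/2}$. On the coordinates $(u_0,x_1)$, every preconditioner has the form
$$R=\begin{bmatrix}S_1\\S_2\end{bmatrix}\begin{bmatrix}-U&I\end{bmatrix},\qquad S_2-US_1=I.$$
Hence $n=\operatorname{tr}((S_2U)U^T)-\operatorname{tr}(S_1U)\le2\sqrt n\|R\|_\infty$.

In a network, $n$ is the number of subsystems, so Theorem 1 gives a bound that grows polynomially with the network. The next theorem removes this growth.

Theorem 2: Let $G$ be a real matrix with $m$ rows and at most two nonzero entries in each row. The orthogonal projector $\Pi$ onto its range satisfies
$$\|\Pi\|_{\rm a}\le11\lambda(2m+1)+4.\tag{4}$$
Consequently, every pairwise network has $\Lambda(\mathcal S)\le11\lambda(2m+1)+5=O(\log^2m)$.

Proof. The first two steps are standard reductions [8], [4].

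*Step 1: signs.* Write $G=G_1-G_2$. In each row with two entries of the same sign, one entry is placed in $-G_2$. All other entries are placed in $G_1$. Then no row of
$$\widetilde G:=\begin{bmatrix}G_1&G_2\\G_2&G_1\end{bmatrix}$$
has two nonzero entries of the same sign.

The matrix $\widetilde G$ maps $(f,f)$ to a vector of the form $(z,z)$, and it maps $(f,-f)$ to $(Gf,-Gf)$. The orthogonal projector $\widetilde\Pi$ onto its range therefore satisfies
$$\Pi=\frac12\begin{bmatrix}I&-I\end{bmatrix}\widetilde\Pi\begin{bmatrix}I\\-I\end{bmatrix}.\tag{5}$$
This gives $\|\Pi\|_{\rm a}\le\|\widetilde\Pi\|_{\rm a}$.

*Step 2: scaling.* Delete dependent columns of $\widetilde G$, which leaves at most $2m$ columns and does not change the range. Then $L:=\widetilde G^T\widetilde G$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse, so $h:=L^{-1}\mathbf 1>0$.

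Replace $\widetilde G$ by $\widetilde G\operatorname{diag}(h)$. The range is again unchanged, and the new $L$ satisfies $L\mathbf 1=h>0$. Changing the sign of a row does not affect $|\widetilde\Pi|$. After omitting zero rows, we may thus write row $e$ as
$$a_e\mathbf e_u^T-b_e\mathbf e_v^T,\qquad a_e>0,\quad a_e\ge b_e\ge0.$$

*Step 3: separating the gains.* Let $\mathcal D$ have rows $\sqrt{a_eb_e}(\mathbf e_u-\mathbf e_v)^T$, let $\Theta$ have rows $(a_e-b_e)\mathbf e_u^T$, and let $\Gamma=\operatorname{diag}(\sqrt{b_e/a_e})$. Then
$$\widetilde G=\Gamma\mathcal D+\Theta,\qquad L=\mathcal D^T\mathcal D+\operatorname{diag}(h).$$
The second identity holds because both sides have the same off-diagonal entries and the same row sums.

Since $\|\Gamma\|\le1$, every vector $f$ satisfies
$$\|\Theta f\|\le\|\widetilde Gf\|+\|\mathcal Df\|\le2\sqrt{f^TLf}.$$
Hence $K:=\Theta L^{-1}\Theta^T$ has $\|K\|\le4$. Both $\Theta$ and $L^{-1}$ are entrywise nonnegative, so
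$$\|K\|_{\rm a}=\|K\|\le4.\tag{6}$$

*Step 4: two graphs without gains.* Form the graph whose edges are the nonzero rows of $\mathcal D$, and join every vertex $u$ to a ground vertex by an edge of weight $h_u$. Its Laplacian, with the ground row and column deleted, is $L$. Deleting the ground column of the incidence matrix does not change its range. Up to zero rows and columns, $\mathcal DL^{-1}\mathcal D^T$ is therefore a submatrix of the projector in Proposition 2.

Next, add the nonzero rows of $\Theta$ as further edges to the ground. The corresponding Laplacian is $L':=L+\Theta^T\Theta$. Applying Proposition 2 to the two graphs gives, with $\lambda=\lambda(2m+1)$,
$$\|\mathcal DL^{-1}\mathcal D^T\|_{\rm a}\le\lambda,\qquad\|\mathcal DL'^{-1}\Theta^T\|_{\rm a}\le\lambda.\tag{7}$$

The identity $L^{-1}=L'^{-1}+L'^{-1}\Theta^T\Theta L^{-1}$ yields
$$\mathcal DL^{-1}\Theta^T=\mathcal DL'^{-1}\Theta^T(I+K).$$
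By (6) and (7), $\|\mathcal DL^{-1}\Theta^T\|_{\rm a}\le5\lambda$. Expanding $\widetilde\Pi=(\Gamma\mathcal D+\Theta)L^{-1}(\Gamma\mathcal D+\Theta)^T$ now gives $\|\widetilde\Pi\|_{\rm a}\le\lambda+10\lambda+4$. This proves (4).

*Step 5: networks.* For type (a), write the dynamics and the initial condition as $\mathbf Az=\mathbf b\bar x$. The column of a state contains one entry from its defining equation and at most one from $A_t$. The column of an input contains at most two entries. Since $\Pi_w$ projects onto the range of $W^{-1/2}\mathbf A^T$, the bound (4) applies.

For type (b), the states $x_1,\dots,x_N$ can be chosen freely, and each input is a combination of two of their entries. Thus $\mathcal S$ is the range of a matrix $G$ with at most two nonzeros per row. The bound (4) applies to $I-\Pi_w$, which projects onto the range of $W^{1/2}G$. □

## IV. Algorithm iteration bounds

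We show that the iteration bound depends on the preconditioner only through $\|R\|_\infty$. The first lemma uses the Slater vector of [6] to obtain exact feasibility.

Lemma 1: Let $\bar x\in\beta\mathbb X_N$ and $V=V_N(\bar x)$.

1) There is a $\hat z\in\mathcal S(\bar x)$ with $\|\hat z\|_\infty\le1$ and $F(\hat z)\le V/\bar J+3\epsilon/4$.

2) Every $z\in\mathcal S(\bar x)$ with $F(z)\le V/\bar J+\epsilon$ is an $\epsilon$-solution.

Proof. The vector $\bar z=\beta z^*(\bar x/\beta)$ lies in $\mathcal S(\bar x)$. It satisfies $J(\bar z)\le\bar J$ and $g_j(\bar z)\le-\gamma$ for all $j$.

For the first claim, take $\hat z=(1-\epsilon/2)z^*(\bar x)+(\epsilon/2)\bar z$. Then $J(\hat z)\le V+\epsilon\bar J/2$ and $g_j(\hat z)\le-\tau$. The second term of $F(\hat z)$ is at most $(2\eta/\gamma)\ln(2m+1)=\epsilon/4$.

For the second claim, the cost bound holds since the second term of $F$ is nonnegative. Suppose that $s:=\max_jg_j(z)>0$. With $t=s/(s+\gamma)$, the point $(1-t)z+t\bar z$ is feasible. Convexity gives $V\le J(z)+s\bar J/\gamma$, and hence
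$$F(z)\ge\frac{J(z)}{\bar J}+\frac{2(s+\tau)}\gamma\ge\frac V{\bar J}+\frac s\gamma+\epsilon.$$
This contradicts the assumption. □

Theorem 3: Let $R$ be a preconditioner with $\|R\|_\infty\le\alpha$. For every $\bar x\in\beta\mathbb X_N$, the iterate $z^k$ of Algorithm 1 is an $\epsilon$-solution whenever
$$k\ge\frac{1152\,(1+\alpha)^2\ln(2m+1)}{\epsilon^2(1-\beta)^2d_{\min}^2}.\tag{8}$$

Proof. Let $z(\xi)=z^\circ+(I-R)\xi$. Then $z(\xi)\in\mathcal S(\bar x)$ for all $\xi$, and $z(\hat z)=\hat z$ for the vector in Lemma 1.

Let $0\ne\Delta\in\mathcal S$. The trajectory $d_{\min}\Delta/\|\Delta\|_\infty$ satisfies the constraints, so
$$\Delta^TH\Delta\le2\bar J\|\Delta\|_\infty^2/d_{\min}^2.$$
The second derivative of the logarithmic term of $F$ along $\Delta$ is $2/(\gamma\eta)$ times the variance of a random variable with values in $\{0,\pm\Delta_1,\dots,\pm\Delta_m\}$. Therefore
$$\Delta^T\nabla^2F(z)\Delta\le\Big(\frac2{d_{\min}^2}+\frac2{\gamma\eta}\Big)\|\Delta\|_\infty^2\le\frac{18\ln(2m+1)}{\epsilon\gamma^2}\|\Delta\|_\infty^2.\tag{9}$$

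For $\xi,\xi'$ in the cube, $z(\xi)-z(\xi')$ lies in $\mathcal S$ and has maximum norm at most $2(1+\alpha)$. Proposition 1 thus applies with
$$C_f=\frac{72(1+\alpha)^2\ln(2m+1)}{\epsilon\gamma^2}.$$
Under (8), it gives $F(z^k)\le F(\hat z)+\epsilon/8$. The result follows from Lemma 1. □

## V. Preconditioning in the maximum norm

It remains to find a preconditioner with small maximum norm that is cheap to apply. In the first two subsections, $\mathcal S$ is any subspace of $\mathbb R^m$. We let $\Lambda$ be a known number with $\max(1,\Lambda(\mathcal S))\le\Lambda\le\sqrt m$.

### A. Existence of a single weight vector

Proposition 3: For every $\alpha>\Lambda$ there is a $w>0$ with $\|P_w\|_\infty\le\alpha$.

Proof. Let $s^0=(1-\Lambda/\alpha)\mathbf 1/\sqrt m$. The continuous map $s\mapsto s^0+|\Pi_{s^2}|s/\alpha$ takes the compact convex set $\{s\mid s\ge s^0,\ \|s\|\le1\}$ into itself. By Brouwer's theorem it has a fixed point, at which $|\Pi_{s^2}|s\le\alpha s$. The claim follows from (3) with $w=s^2$. □

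One diagonal weighting, and hence one fixed Riccati factorization, is therefore enough. We do not know how to compute this weighting efficiently. The construction below uses several weight vectors and does not rely on Proposition 3.

### B. Computing a preconditioner

An *estimate* of a vector $a\ge0$ is a vector $\hat a$ with $a\le\hat a\le2a$. We need estimates of vectors $|M|v$ with $v\ge0$. They can be obtained from $O(\log(m/\delta))$ products with $M$, with failure probability $\delta$ [9].

Indeed, if $\zeta$ has independent standard Cauchy entries, then $[M\operatorname{diag}(v)\zeta]_i$ is Cauchy distributed with scale $[|M|v]_i$. This scale is the median of its absolute value. Hence $\sqrt2$ times the sample median is an estimate with the stated probability.

By (3), the row sums of $|P_w|$ are small in a weighted mean, but some of them can be as large as $\sqrt m$ up to a constant factor. The next lemma deletes the large rows and lets an older preconditioner repair the dynamics. The weights are chosen to account for the cost of this repair.

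Lemma 2: Let $R$ be a preconditioner with $\|R\|_\infty\le\alpha$, where $\alpha\ge1$, and let $p$ be a probability vector. Let $q$ be an estimate of $|R|^Tp$ and set
$$w=p+\frac q{2\alpha}+\frac{\mathbf 1}m.$$
Let $\hat\ell$ be an estimate of $\ell:=|P_w|\mathbf 1$. Let $M$ be diagonal with $M_{ii}=1$ if $\hat\ell_i\le6\alpha\Lambda$ and $M_{ii}=0$ otherwise. Then
$$R_p:=MP_w+R(I-MP_w)\tag{10}$$
is a preconditioner, and
$$\|R_p\|_\infty\le13\alpha^2\Lambda,\qquad p^T|R_p|\mathbf 1\le4\Lambda.$$

Proof. The matrix $R_p$ vanishes on $\mathcal S$, and $I-R_p=(I-R)(I-MP_w)$ maps into $\mathcal S$. Thus $R_p$ is a preconditioner. Since $\|MP_w\|_\infty\le6\alpha\Lambda$, (10) gives
$$\|R_p\|_\infty\le6\alpha\Lambda+\alpha(1+6\alpha\Lambda)\le13\alpha^2\Lambda.$$

Next, $\mathbf 1^Tq\le2p^T|R|\mathbf 1\le2\alpha$, so $\mathbf 1^Tw\le3$. By (3),
$$\sum_iw_i\ell_i^2=\big\||\Pi_w|\sqrt w\big\|^2\le3\Lambda^2.\tag{11}$$
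By (2), we can rewrite (10) as $R_p=MP_w+R(I-M)P_w$. We have $p\le w$ and $|R|^Tp\le2\alpha w$, and every deleted row has $\ell_i>3\alpha\Lambda$. Hence
$$\begin{aligned}p^T|R_p|\mathbf 1&\le p^T\ell+2\alpha\sum_{i:\,M_{ii}=0}w_i\ell_i\\&\le\Big(\sum_iw_i\ell_i^2\Big)^{1/2}+\frac{2}{3\Lambda}\sum_iw_i\ell_i^2\le(\sqrt3+2)\Lambda,\end{aligned}$$
where the last step uses (11). □

The second bound in Lemma 2 does not involve $\alpha$. The multiplicative weights method [1] turns it into a bound for every row.

Lemma 3: Let $R$ be a preconditioner with $\|R\|_\infty\le\alpha$, where $\alpha\ge1$, and let $k_0=\lceil26\alpha^2\ln m\rceil$. Using $3k_0$ estimates, one can find a matrix
$$T=\frac1{k_0}\sum_{k=1}^{k_0}M_kP_{w^k},$$
with $M_k$ diagonal with entries in $\{0,1\}$ and $1/m\le w_i^k\le3$, such that
$$I-R'=(I-R)(I-T)\tag{12}$$
defines a preconditioner with $\|R'\|_\infty\le13\Lambda$.

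Proof. Put $p^1=\mathbf 1/m$ and $\omega=26\alpha^2\Lambda$. In step $k$, apply Lemma 2 to $R$ and $p^k$ to get $w^k$, $M_k$ and $R_{p^k}$. Let $r^k$ be an estimate of $|R_{p^k}|\mathbf 1$. Then
$$0\le r_i^k\le\omega,\qquad (p^k)^Tr^k\le8\Lambda.$$
Let $p^{k+1}$ be the probability vector with entries proportional to $p_i^k(1+r_i^k/\omega)$.

Each normalizing factor is at most $e^{8\Lambda/\omega}$, and $p_i^{k_0+1}\le1$. This implies
$$\prod_{k=1}^{k_0}(1+r_i^k/\omega)\le m\,e^{8k_0\Lambda/\omega}.$$
Since $1+t\ge2^t$ on $[0,1]$, we get for every $i$ that
$$\frac1{k_0}\sum_{k=1}^{k_0}r_i^k\le\frac{8\Lambda+\omega\ln m/k_0}{\ln2}\le\frac{9\Lambda}{\ln2}\le13\Lambda.$$
The average $R'$ of the matrices $R_{p^k}$ is thus a preconditioner with $\|R'\|_\infty\le13\Lambda$. Averaging (10) gives (12). □

The old preconditioner occurs only once in (12). When the lemma is used repeatedly, the numbers of solves therefore add instead of multiplying.

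To keep $\alpha$ of order $\Lambda$ throughout, we start from enlarged bounds for which the unweighted projector is already good. These bounds are then shrunk gradually.

Theorem 4: There is a preconditioner $R$ with $\|R\|_\infty\le13\Lambda$ such that a product with $R$ or $R^T$ takes $O(\Lambda^2\log^2m)$ solves. It can be computed, with probability at least $1-1/m$, using $O(\Lambda^4\log^5m)$ solves. It can also be computed deterministically from a basis of $\mathcal S$ with polynomially many arithmetic operations.

Proof. Let $R_0=P_{\mathbf 1}=\Pi_{\mathbf 1}$ and $\nu=\lceil\log_2\sqrt m\rceil$. The initial bounds come from a truncated Rubio de Francia iteration [18]. Set $v^0=\mathbf 1$, and let $4\Lambda v^{j+1}$ be an estimate of $|R_0|v^j$. Then $\|v^j\|\le2^{-j}\sqrt m$, and in particular $v^\nu\le\mathbf 1$.

The vector $v:=\sum_{j=0}^{\nu-1}v^j$ satisfies $1\le v_i\le2\sqrt m$ and
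$$|R_0|v\le4\Lambda\sum_{j=1}^{\nu}v^j\le4\Lambda v.$$

Define $c^s=\max(\mathbf 1,2^{-s}v)$. Then $c^0=v$, $c^{\nu+1}=\mathbf 1$ and $c^{s+1}\le c^s\le2c^{s+1}$. We construct preconditioners $R_s$ with
$$|R_s|c^s\le13\Lambda c^s.\tag{13}$$
This holds for $s=0$. Suppose that it holds for $s$, and let $C=\operatorname{diag}(c^{s+1})$. Then $C^{-1}R_sC$ is a preconditioner for $C^{-1}\mathcal S$ with maximum norm at most $26\Lambda$.

The subspace $C^{-1}\mathcal S$ has the same localization constant as $\mathcal S$. A solve for it with weights $w$ is, after rescaling, a solve for $\mathcal S$ with weights $C^{-2}w$. Applying Lemma 3 with $\alpha=26\Lambda$ and undoing the scaling gives $R_{s+1}$ satisfying (13).

The final preconditioner $R:=R_{\nu+1}$ has $\|R\|_\infty\le13\Lambda$ and
$$I-R=(I-P_{\mathbf 1})(I-T_1)\cdots(I-T_{\nu+1}).\tag{14}$$
Each $T_s$ is an average of $O(\Lambda^2\log m)$ matrices of the form $MP_w$. This gives the cost of a product.

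The construction uses $O(\Lambda^2\log^2m)$ estimates. With $O(\log m)$ fresh samples for each of them, all are valid with probability at least $1-1/m$. Each sample costs $O(\Lambda^2\log^2m)$ solves, which gives the second claim. For the deterministic version, all matrices are formed explicitly and exact values are used as estimates. □

Combining Theorems 2, 3 and 4 gives the result announced in the abstract.

Corollary 1: Consider a pairwise network with the preconditioner from Theorem 4. For every $\bar x\in\beta\mathbb X_N$, Algorithm 1 returns an $\epsilon$-solution after
$$O\left(\frac{\log^5m}{\epsilon^2(1-\beta)^2d_{\min}^2}\right)$$
iterations of $O(\log^6m)$ solves each. The randomized construction of the preconditioner takes $O(\log^{13}m)$ solves. All implied constants are absolute.

For a general plant, the same results hold with $\Lambda$ taken from Theorem 1. The counts are then polynomial in $n$, $n_u$ and $\log m$. Theorem 4 also has a consequence outside MPC.

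Corollary 2: For any subspace $\mathcal S$ and vector $b$, the problem $\rho^*=\min\{\|z\|_\infty\mid z\in b+\mathcal S\}$ can be solved within a factor $1+\epsilon$, with probability at least $1-1/m$, using $O(\Lambda^4\epsilon^{-2}\log^5m)$ solves. If $G$ has at most two nonzeros per row and $\mathcal S$ is the range of $G$ or the kernel of $G^T$, this number is $O(\epsilon^{-2}\log^{13}m)$.

Proof. We have $\rho^*\le\|Rb\|_\infty\le13\Lambda\rho^*$, and we may assume $\rho^*>0$. One of the numbers $\sigma=2^{-j}\|Rb\|_\infty$ with $0\le j\le\log_2(13\Lambda)$ lies in $[\rho^*,2\rho^*]$.

For each such $\sigma$, apply the conditional gradient method on the unit cube to
$$\eta'\ln\sum_i\big(e^{y_i/\eta'}+e^{-y_i/\eta'}\big),\qquad y=Rb/\sigma+(I-R)\xi,$$
where $\eta'=\epsilon/(4\ln 2m)$. This function exceeds $\|y\|_\infty$ by at most $\epsilon/4$, and $C_f\le4(1+13\Lambda)^2/\eta'$.

For the correct $\sigma$, Proposition 1 gives $\|\sigma y\|_\infty\le\rho^*+\epsilon\sigma/2\le(1+\epsilon)\rho^*$ after $O(\Lambda^2\epsilon^{-2}\log m)$ iterations. We return the best of the vectors $\sigma y$. The last claim follows from Theorem 2. □

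In particular, polylogarithmically many electrical flow computations give an approximate maximum flow in an undirected graph, for fixed $\epsilon$.

### C. Flop count

For networks with shared actuators, each solve can be approximated in nearly linear time. We use the following result of [14]. Let $L$ be positive definite and diagonally dominant, with nonpositive off-diagonal entries and $O(m)$ nonzeros. After a randomized polynomial-time factorization, the inverse of a constant-factor spectral approximation of $L$ can be applied with $m\operatorname{polylog}m$ operations in parallel time $\operatorname{polylog}m$.

Below, exponentials and comparisons are counted as arithmetic operations.

Theorem 5: Consider a pairwise network of type (a) with diagonal $H\neq0$ and $\bar J=\frac12\operatorname{tr}H$, and let $\delta\in(0,1)$. After a randomized offline stage with polynomially many arithmetic operations, the following holds for every $\bar x\in\beta\mathbb X_N$. A vector within distance $\delta$ of an $\epsilon$-solution, in the maximum norm, can be computed with
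$$\frac{m}{\epsilon^2\gamma^2}\operatorname{polylog}\frac{m}{\epsilon\gamma\delta}$$
arithmetic operations. The parallel time obeys the same bound without the leading factor $m$.

Proof. Compute (14) offline. For each weight vector that occurs, apply Steps 1 and 2 in the proof of Theorem 2 to $G=W^{-1/2}\mathbf A^T$, and factor the resulting $L$ as in [14].

Then $O(\log(1/\delta_0))$ preconditioned Richardson steps apply a fixed symmetric matrix $Z$ with $\|L^{1/2}ZL^{1/2}-I\|\le\delta_0\le1$. Replacing $\widetilde\Pi$ by $\widetilde GZ\widetilde G^T$ in (5) gives an approximation of $\Pi_w$ with error at most $\delta_0$. Denote the corresponding approximation of $P_w$ by $\widetilde P_w$. The vector $\widetilde P_wz$ depends on $z$ only through $\mathbf Az$.

In each weight vector in (14), the ratio of any two entries is at most $3m\cdot4m$. Hence $\|P_w\|\le4m$ and $\|\widetilde P_w-P_w\|\le4m\delta_0$. Let $\widetilde R$ be given by (14) with approximate solves. Replacing one factor at a time gives
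$$\|\widetilde R-R\|_\infty\le\sqrt m\,(\nu+2)(9m)^{\nu+2}\delta_0=:\delta_1.$$

The matrix $\widetilde R$ vanishes on $\mathcal S$. The vector $\tilde z^\circ:=\widetilde Rz^*(\bar x)$ is computed from $\mathbf b\bar x$ by one pass through the factors. Since $\|z^*(\bar x)\|_\infty\le1$, the map $\tilde z(\xi)=\tilde z^\circ+(I-\widetilde R)\xi$ satisfies
$$\|\tilde z(\xi)-z(\xi)\|_\infty\le2\delta_1$$
on the cube.

With the present $\bar J$, (9) holds for all $\Delta\in\mathbb R^m$. Further, $F$ has Lipschitz constant $O(\Lambda+1/\gamma)$ in the maximum norm on vectors of norm $O(\Lambda)$. We can therefore choose $\delta_0$ with
$$\log(1/\delta_0)=O\big(\log^2m+\log(1/(\epsilon\gamma\delta))\big)$$
such that $2\delta_1\le\delta$ and $|F(\tilde z(\xi))-F(z(\xi))|\le\epsilon/16$ on the cube.

Run Algorithm 1 with $\widetilde R$ and $\tilde z^\circ$ for the number of iterations in (8), with $\alpha=13\Lambda+1$. Proposition 1 gives
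$$F(z(\xi^k))\le F(\hat z)+\epsilon/8+2\cdot\epsilon/16.$$
By Lemma 1, $z(\xi^k)$ is an $\epsilon$-solution. The computed vector $\tilde z(\xi^k)$ is within $\delta$ of it. The operation count follows since $\Lambda=O(\log^2m)$. □

## VI. Example

A standard example [3] shows why orthogonalizing the equality constraints is not enough. Two buffers are joined by one direct actuator and by $r$ disjoint chains of $r$ actuators each. All gains and input bounds equal one. We prescribe the final buffer levels and consider only the $m=r^2+1$ inputs, so that $\mathcal S$ is the space of circulations.

The unweighted projector $P_{\mathbf 1}$ is ideal in the Euclidean sense, since all its nonzero singular values equal one. Consider, however, the admissible input that sends one unit along each of the $r+1$ routes. The projector moves half of the total flow to the direct actuator. Hence
$$\|P_{\mathbf 1}\|_\infty\ge(r+1)/2\ge\sqrt m/2.$$

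Now give the direct actuator weight $r$ and the others weight one, so that all routes have resistance $r$. The row of $|P_w|$ for the direct actuator sums to one. The row for an actuator in a chain sums to
$$\frac r{r+1}+\frac{r-1}{r+1}+\frac{r-1}{r+1}+\frac1{r+1}<3.$$
The four terms come from the actuator itself, the rest of its chain, the other chains and the direct actuator. Changing one weight thus reduces the factor $(1+\alpha)^2$ in (8) from order $m$ to less than 16.

## VII. Conclusions and future work

We have shown that the number of unconstrained problems needed to solve a constrained MPC problem at fixed tolerance and margin is bounded by a polynomial in the localization constant and $\log m$. For pairwise coupled first-order networks, this constant is $O(\log^2m)$ for all graphs, gains and horizons. The resulting iteration bound is explicit, and no mixed integer program is needed to evaluate it.

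The constants and the powers of the logarithm are large, and the method has not been tested numerically. Two questions are left open. The first is whether the single weight vector in Proposition 3 can be computed efficiently. The second is whether the same bounds hold for a tolerance relative to $V_N(\bar x)$ instead of $\bar J$.
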